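# Hybrid Viscosity Iterative Method with Vanishing Steps: Reduction to a Projected Iteration and Exact Convergence Conditions

Claude

*Autonomous unpublished manuscript*

We study the viscosity scheme of Chen and Zhang for an equilibrium problem, a variational inequality, and infinitely many fixed point problems in a Hilbert space. Their convergence theorem fails as stated. For vanishing steps, we prove that the scheme is asymptotically equivalent in norm to an iteration that projects exactly onto the set of common fixed points and equilibria, assumed nonempty. This holds in two situations. In the first, the operator is monotone and uniformly continuous, and the steps are dominated on average by the viscosity weights. In the second, the operator is inverse-strongly monotone, a common solution exists, and one of the two sequences is relatively compact. Neither domination nor compactness can be omitted. Under mild standing conditions on the parameters, we also determine exactly when the scheme converges strongly for all data, and we identify the limit.

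## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $P_C$ is the metric projection onto $C$. For $F:C\times C\to\mathbb R$ and $A:C\to H$, the equilibrium problem and the variational inequality have the solution sets

$$\mathrm{EP}(F)=\{x\in C:F(x,y)\ge0\ \ \forall y\in C\},\qquad \mathrm{VI}(A,C)=\{x\in C:\langle Ax,y-x\rangle\ge0\ \ \forall y\in C\}.$$

We call $A$ monotone if $\langle Ax-Ay,x-y\rangle\ge0$ on $C$, and $\alpha$-inverse-strongly monotone ($\alpha>0$) if this quantity is at least $\alpha\|Ax-Ay\|^2$. The usual requirements on $F$ are that, for $x,y,z\in C$,

- (A1) $F(x,x)=0$;
- (A2) $F(x,y)+F(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;
- (A4) $F(x,\cdot)$ is convex and lower semicontinuous.

Takahashi and Toyoda [1] approximated fixed points that solve a variational inequality, and S. Takahashi and W. Takahashi [2] approximated fixed points that solve an equilibrium problem. Infinitely many mappings $T_n:C\to C$ can be handled by the $W$-mappings [3]

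$$U_{n,n+1}=\mathrm{Id},\qquad U_{n,l}=\lambda_lT_lU_{n,l+1}+(1-\lambda_l)\mathrm{Id}\quad(1\le l\le n),\qquad W_n=U_{n,1}.\tag{1.1}$$

In 2010, Chen and Zhang [4] combined these methods. Given a contraction $f:C\to C$ and $x_1\in C$, their scheme determines $u_n\in C$, $z_n$, and $x_{n+1}$ by

$$\begin{gathered}F(u_n,y)+\frac1{r_n}\langle y-u_n,u_n-x_n\rangle\ge0\quad\forall y\in C,\qquad z_n=P_C(u_n-\delta_nAu_n),\\ x_{n+1}=\alpha_n\big(\beta_nf(x_n)+(1-\beta_n)x_n\big)+(1-\alpha_n)W_nz_n.\end{gathered}\tag{1.2}$$

Put

$$K=\mathrm{EP}(F)\cap\bigcap_{n\ge1}\mathrm{Fix}(T_n),\qquad \Omega=K\cap\mathrm{VI}(A,C).$$

**Theorem A** (as claimed in [4, Theorem 3.1]). *Suppose that $F$ satisfies (A1)–(A4), $A$ is $\alpha$-inverse-strongly monotone, each $T_n$ is nonexpansive, and $\Omega\ne\emptyset$. Let $\alpha_n,\beta_n,\lambda_n\in(0,1)$ and $r_n,\delta_n>0$ satisfy*

- *(i) $0<\liminf\alpha_n\le\limsup\alpha_n<1$;*
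- *(ii) $\beta_n\to0$ and $\sum\beta_n=\infty$;*
- *(iii) $\liminf r_n>0$ and $\sum|r_{n+1}-r_n|<\infty$;*
- *(iv) $\sup\delta_n<2\alpha$ and $\delta_n\to0$;*
- *(v) $\sup\lambda_n<1$.*

*Then $x_n,u_n\to x^*$, where $x^*=P_\Omega f(x^*)$.*

This statement is false. Take $H=C=\mathbb R$, $F=0$, $T_n=\mathrm{Id}$, $Ax=x$, $f\equiv1$, $\alpha_n=\lambda_n=1/2$, $r_n=1$, and $\beta_n=\delta_n=1/(n+1)$. Then $\Omega=\{0\}$, but $x_1=1/2$ gives $x_n=1/2$ for all $n$. The gap in [4] is the assertion that weak cluster points belong to $\mathrm{VI}(A,C)$.

For steps bounded away from zero, strong convergence of methods of this kind is well understood; see [5, 6]. For vanishing steps, the closest results are those of Maingé and Moudafi [7], Cianciaruso et al. [8], and Marino and Xu [9] on related hierarchical schemes. There $A=\mathrm{Id}-T$ with $T$ nonexpansive, and the limit of the iterates depends on the limit of the quotient of two parameter sequences. These results are sufficient conditions, and they restrict the variation of the parameters. Recent hierarchical methods [10, 11] use geometric summability assumptions. Rates for $W$-mappings and the regime $r_n\to0$, neither of which is considered here, are treated in [12] and [13]. In finite-dimensional stochastic approximation, it is known that a fast nonlinear mapping can confine a slow iteration to a constraint set [14, 15].

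In this paper, we put

$$a_n=\alpha_n\beta_n,\qquad b_n=(1-\alpha_n)\delta_n,$$

and compare (1.2) with the *reduced iteration*

$$v_1\in K,\qquad v_{n+1}=P_K\big(v_n-a_n(v_n-f(v_n))-b_nAv_n\big).\tag{1.3}$$

Our standing assumptions, listed in Section 2, are weaker than those of Theorem A. No error bound and no condition on the variation of the parameters is used.

Theorem 3.1 gives $\|x_n-v_n\|\to0$ when $\delta_n\to0$, in two cases. In the first, $A$ is monotone and uniformly continuous, $b_n$ is dominated on average by $a_n$, and $\Omega$ may be empty. In the second, $A$ is inverse-strongly monotone, $\Omega\neq\emptyset$, and one of the two sequences is relatively compact, while no relation between $a_n$ and $b_n$ is required. In particular, in every instance covered by the hypotheses of Theorem A, the scheme converges strongly if and only if (1.3) does, and the limits agree.

Theorems 3.2 and 3.3 show that the scheme converges for all inverse-strongly monotone problems with a common solution and $\sup\delta_n<2\alpha$ exactly when $b_n/a_n$ has a limit $\tau\in[0,\infty]$ in an averaged sense. The conclusion of Theorem A holds for all these problems exactly when $\tau=\infty$.

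Our comparison tests each sequence against the other, an idea from Bénilan's uniqueness proof for integral solutions [16]. Lemma 2.8, which makes this possible in infinite dimensions, adapts arguments of Opial [17] and of Dye and Reich [18].

## 2. Preliminaries

The following *standing assumptions* hold from now on.

**Data.** The bifunction $F$ satisfies (A1)–(A4), $f:C\to C$ is a contraction with constant $k<1$, $A:C\to H$ is monotone and uniformly continuous, and $K\ne\emptyset$. Each $T_n:C\to C$ satisfies $\|T_nx-q\|\le\|x-q\|$ for $q\in\mathrm{Fix}(T_n)$. Moreover, $y_j\rightharpoonup w$ and $y_j-T_ny_j\to0$ imply $T_nw=w$. Nonexpansive mappings have both properties.

**Parameters.** We have $\alpha_n,\beta_n\in[0,1]$, $\lambda_n\in(0,1)$, $\delta_n\ge0$, and

$$\limsup\alpha_n<1,\qquad a_n\to0,\qquad\sum a_n=\infty,\qquad\inf r_n>0,\qquad\sup\delta_n<\infty.\tag{2.1}$$

The sets $K$ and $\Omega$ are closed and convex. Write

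$$B=\mathrm{Id}-f,\qquad\mu=1-k,\qquad\gamma_n=a_n+b_n,\qquad G_n=a_nB+b_nA.$$

Then $\langle Bx-By,x-y\rangle\ge\mu\|x-y\|^2$. Since $A$ is uniformly continuous on a convex set, it grows at most linearly. The letter $M$ denotes constants that may change from line to line.

Intervals $I=[n,m]$ consist of integers. We write $\sum_I$ for $\sum_{i=n}^{m-1}$, and $c(I)=c[n,m]=\sum_Ic_i$ for any real sequence $\{c_i\}$. A *window* is a sequence of intervals $I_j=[n_j,m_j]$ with $n_j\to\infty$.

**Definition 2.1.** The parameters have *bounded ratio* if, for some $\Lambda>0$,

$$\gamma(I)\le\Lambda(1+a(I))\quad\text{for all intervals }I.\tag{2.2}$$

They have *mean ratio* $\tau\in[0,\infty]$ if $b(I_j)/a(I_j)\to\tau$ for every window such that $a(I_j)$ has a limit in $(0,\infty)$.

If $b_n/a_n\to\tau$, then the mean ratio is $\tau$. The converse fails. For example, let $a_n=1/(2n)$, and let $b_n=n^{-1/4}$ for perfect squares $n$ and $b_n=0$ otherwise. The mean ratio is then $\infty$.

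We use two alternative hypotheses:

- **(H1)** $\delta_n\to0$, and the parameters have bounded ratio.
- **(H2)** $A$ is $\alpha$-inverse-strongly monotone, $\sup\delta_n<2\alpha$, and $\Omega\ne\emptyset$.

A finite mean ratio $\tau$ implies (H1). Indeed, for every window,

$$a(I_j)\to L\in[0,\infty)\quad\Longrightarrow\quad b(I_j)\to\tau L.\tag{2.3}$$

For $L=0$, this follows by enlarging $I_j$ so that $a(I_j)$ tends to an arbitrarily small positive number. By (2.3), $b_n\to0$, hence $\delta_n\to0$, and $\sup\{b(I):a(I)\le1\}<\infty$. Every interval $I$ can be cut into at most $1+2a(I)$ intervals with $a$-sum at most $1$, so (2.2) holds.

**Lemma 2.2** (see [19]). *For $r>0$ and $x\in H$, there is a unique $Q_rx\in C$ such that $F(Q_rx,y)+r^{-1}\langle y-Q_rx,Q_rx-x\rangle\ge0$ for all $y\in C$. The mapping $Q_r$ is firmly nonexpansive, and $\mathrm{Fix}(Q_r)=\mathrm{EP}(F)$. In particular,*

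$$\|u_n-q\|^2\le\|x_n-q\|^2-\|x_n-u_n\|^2,\qquad q\in K.\tag{2.4}$$

**Lemma 2.3** (Hundal [20]; see also [21]). *In $\ell^2$ there are a unit vector $e$, a closed convex cone $K_0\subset\{x:\langle e,x\rangle\ge0\}$ with $K_0\cap e^\perp=\{0\}$, and $w_0\in K_0$ such that the sequence $w_{l+1}=P_{K_0}P_{e^\perp}w_l$ satisfies $w_l\rightharpoonup0$ and $\inf\|w_l\|>0$.*

**Lemma 2.4.** *For $z\in C$, put*

$$\psi_n(z)=\sum_{l=1}^n\lambda_1\cdots\lambda_l(1-\lambda_l)\|T_lU_{n,l+1}z-z\|^2.$$

*Then $\|W_nz-z\|^2\le\psi_n(z)/(1-\lambda_1)$, and $\|W_nz-q\|^2\le\|z-q\|^2-\psi_n(z)$ for $q\in K$. If $n_j\to\infty$, $y_j\rightharpoonup w$, and $\psi_{n_j}(y_j)\to0$, then $w\in\bigcap_l\mathrm{Fix}(T_l)$.*

*Proof.* The first inequality follows from $W_nz-z=\lambda_1(T_1U_{n,2}z-z)$. The second follows by iterating

$$\|U_{n,l}z-q\|^2-\|z-q\|^2\le\lambda_l\big(\|U_{n,l+1}z-q\|^2-\|z-q\|^2\big)-\lambda_l(1-\lambda_l)\|T_lU_{n,l+1}z-z\|^2.$$

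For the last claim, fix $l$ and put $y_j'=U_{n_j,l+1}y_j$. The terms of $\psi_{n_j}(y_j)$ with indices $l$ and $l+1$ give $T_ly_j'-y_j\to0$ and $y_j'-y_j\to0$. Hence $T_lw=w$. □

Under (H2), adding the variational inequalities at $q,q'\in\Omega$ shows that $Aq=Aq'=:\xi$, and then $\langle\xi,q-q'\rangle=0$. Put $\theta=1-\sqrt{\sup_n\delta_n/(2\alpha)}\in(0,1]$. For $u,z\in C$, the number

$$\varphi(u,z)=2\langle\xi,z-q\rangle+2\theta\alpha\|Au-\xi\|^2$$

is a sum of two nonnegative terms and does not depend on $q\in\Omega$.

**Lemma 2.5.** *Let $X$ be $C$ or $K$, let $u\in X$, $g\in H$, and $0\le\delta\le\sup\delta_n$, and put $z=P_X(u-\delta Au-g)$. Then*

$$\|z-q\|^2\le\|u-q\|^2-2\langle\delta Au+g,u-q\rangle+\|\delta Au+g\|^2,\qquad q\in K.\tag{2.5}$$

*Under (H2), we also have*

$$\|z-q\|^2\le\|u-q\|^2-2\langle g,z-q\rangle-\theta\|u-z\|^2-\delta\varphi(u,z),\qquad q\in\Omega,\tag{2.6}$$

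*and the relations $y_j\rightharpoonup w$, $y_j'\rightharpoonup w$, $\varphi(y_j,y_j')\to0$ imply $w\in\mathrm{VI}(A,C)$.*

*Proof.* Nonexpansivity of $P_X$ gives (2.5). The variational characterization of $P_X$ gives

$$\|z-q\|^2\le\|u-q\|^2-\|u-z\|^2-2\langle\delta Au+g,z-q\rangle.$$

Put $s=\|Au-\xi\|$ and $t=\|u-z\|$. Then

$$\langle Au,z-q\rangle\ge\langle\xi,z-q\rangle+\alpha s^2-st,\qquad 2\delta st\le(1-\theta)(t^2+2\alpha\delta s^2),$$

which proves (2.6). In the last claim, $Ay_j\to\xi$ and $\langle\xi,w-q\rangle=0$. Since $\alpha\|Ay_j-Aw\|^2\le\langle Ay_j-Aw,y_j-w\rangle\to0$, we have $Aw=\xi$. Thus $\langle Aw,y-w\rangle=\langle\xi,y-q\rangle\ge0$ for $y\in C$. □

For the rest of this section, assume (H1) or (H2). Let $\{p_n\}$ denote $\{x_n\}$ or, provided $\delta_n\to0$, the sequence $\{v_n\}$.

**Lemma 2.6.** *The sequence $\{p_n\}$ is bounded.*

*Proof.* Fix $q\in K$, with $q\in\Omega$ under (H2), and put $s_n=\|p_n-q\|^2$. For $p_n=x_n$, convexity gives

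$$s_{n+1}\le a_n(ks_n+M)+(\alpha_n-a_n)s_n+(1-\alpha_n)\|z_n-q\|^2.\tag{2.7}$$

Assume (H2). By (2.4) and (2.6), $\|z_n-q\|^2\le s_n$, so $s_{n+1}\le(1-\mu a_n)s_n+Ma_n$. For $p_n=v_n$, (2.6) and Young's inequality give

$$s_{n+1}\le s_n-2a_n\langle Bv_n,v_n-q\rangle+\theta^{-1}a_n^2\|Bv_n\|^2-b_n\varphi(v_n,v_{n+1}).\tag{2.8}$$

Here $2\langle Bv_n,v_n-q\rangle\ge\frac32\mu s_n-M$ and $\|Bv_n\|^2\le M(1+s_n)$. The same recursion therefore holds for large $n$, and boundedness follows.

Assume (H1), and put $\eta=\mu/(2\Lambda)$. For $u\in C$, we have

$$2\langle Au,u-q\rangle\ge2\langle Aq,u-q\rangle\ge-\tfrac\eta2\|u-q\|^2-M,\qquad\|Au\|^2\le M(1+\|u-q\|^2).$$

Insert these bounds in (2.5), and use (2.4) and (2.7) if $p_n=x_n$. For either sequence and all large $n$, this yields

$$s_{n+1}\le(1-\mu a_n+\eta\gamma_n)s_n+M\gamma_n.$$

By (2.2), the product of the coefficients over an interval $I$ is at most $\exp(\mu-\eta\gamma(I))$. Hence $s_m\le M+M\sum_{i<m}\gamma_i\exp(-\eta\gamma[i+1,m])$. This is bounded, by comparison with $\int_0^\infty\exp(-\eta t)\,dt$. □

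Fix $R$ so large that the closed ball of radius $R$ about $0$ contains $\{p_n\}$ and meets $K$, and also meets $\Omega$ under (H2). Let $K_R$ and $\Omega_R$ be the intersections of $K$ and $\Omega$ with this ball.

**Lemma 2.7.** *There are $D_n\ge0$ and a bounded sequence $\varepsilon_n\ge0$, tending to $0$ if $\delta_n\to0$, such that for all large $n$ and all $q\in K_R$,*

$$\|p_{n+1}-q\|^2\le\|p_n-q\|^2-2\langle G_np_n,p_n-q\rangle+\varepsilon_n\gamma_n-D_n.\tag{2.9}$$

*Under (H2), there are also $E_n\ge0$ such that for all large $n$ and all $q\in\Omega_R$,*

$$\|p_{n+1}-q\|^2\le\|p_n-q\|^2-2a_n\langle Bp_n,p_n-q\rangle+Ma_n^2-D_n-b_nE_n.\tag{2.10}$$

*If $n_j\to\infty$, $p_{n_j}\rightharpoonup w$, and $D_{n_j}\to0$, then $w\in K_R$. If, in addition, (H2) holds and $E_{n_j}\to0$, then $w\in\Omega_R$.*

*Proof.* For $p_n=v_n$, take $D_n=0$, $\varepsilon_n=M\gamma_n$, and $E_n=\varphi(v_n,v_{n+1})$. The claims follow from Lemma 2.5, (2.8), and $\|v_{n+1}-v_n\|\le M\gamma_n\to0$.

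For $p_n=x_n$, put

$$d_n=\|x_n-u_n\|^2+\|u_n-z_n\|^2+\psi_n(z_n).$$

By Lemma 2.4, $\|W_nz_n-x_n\|\le M\sqrt{d_n}$. Since $x_{n+1}=\alpha_nx_n+(1-\alpha_n)W_nz_n-a_nBx_n$, we obtain, for $q\in K_R$,

$$\begin{aligned}\|x_{n+1}-q\|^2\le{}&\alpha_n\|x_n-q\|^2+(1-\alpha_n)\|W_nz_n-q\|^2\\&-2a_n\langle Bx_n,x_n-q\rangle+Ma_n(\sqrt{d_n}+a_n).\end{aligned}\tag{2.11}$$

By (2.4), (2.5), Lemma 2.4, and $\|u_n-z_n\|\le M\delta_n$,

$$\|W_nz_n-q\|^2\le\|x_n-q\|^2-2\delta_n\langle Au_n,u_n-q\rangle+M\delta_n^2-d_n.$$

For each $\eta>0$, uniform continuity provides $M_\eta$ such that

$$|\langle Au_n,u_n-q\rangle-\langle Ax_n,x_n-q\rangle|\le\eta+M_\eta\sqrt{d_n}.$$

Choose $c_0>0$ with $1-\alpha_n\ge2c_0$ for large $n$. Insert the last two estimates in (2.11), and apply Young's inequality to the terms containing $\sqrt{d_n}$. This gives (2.9) with $D_n=c_0d_n$ and

$$\varepsilon_n=\inf_{\eta>0}\{2\eta+M_\eta'(a_n+\delta_n)\}$$

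for suitable constants $M'_\eta$. Under (H2), using (2.6) in place of (2.5) gives

$$\|W_nz_n-q\|^2\le\|x_n-q\|^2-\theta d_n-\delta_n\varphi(u_n,z_n),\qquad q\in\Omega_R.$$

Then both (2.9) and (2.10) hold with $D_n=c_0\theta d_n$ and $E_n=\varphi(u_n,z_n)$.

Let $x_{n_j}\rightharpoonup w$ and $d_{n_j}\to0$. Then $u_{n_j},z_{n_j}\rightharpoonup w$, and $w\in\bigcap_l\mathrm{Fix}(T_l)$ by Lemma 2.4. By (A2), $F(y,u_n)\le\langle y-u_n,u_n-x_n\rangle/r_n$, so (A4) gives $F(y,w)\le0$ for all $y\in C$. For $y_t=ty+(1-t)w$, it follows that $0=F(y_t,y_t)\le tF(y_t,y)$. Now (A3) yields $w\in\mathrm{EP}(F)$. The final claim follows from Lemma 2.5. □

By (2.9), the bounded sequence $\|p_i-q\|^2$ has increments at most $M\gamma_i-D_i$. Therefore, on intervals with sufficiently large left endpoint,

$$\sum_I\Big(D_i+\big|\|p_{i+1}-q\|^2-\|p_i-q\|^2\big|\Big)\le M(1+\gamma(I)),\qquad q\in K_R.\tag{2.12}$$

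In the same way, under (H2),

$$\sum_I\Big(D_i+b_iE_i+\big|\|p_{i+1}-q\|^2-\|p_i-q\|^2\big|\Big)\le M(1+a(I)),\qquad q\in\Omega_R.\tag{2.13}$$

For a nonempty compact set $Y\subset H$, define the seminorm $|z|_Y=\max_{g\in Y}|\langle g,z\rangle|$. Weakly convergent sequences converge in this seminorm.

**Lemma 2.8.** *Let $\{I_j\}$ be a window. Suppose that either (a) $\gamma(I_j)$ is bounded, or (b) (H2) holds and $a(I_j)$ is bounded. Then, for each $\epsilon>0$, there is $N$ such that every $I_j$ is a disjoint union of at most $N$ intervals, on each of which $|p_i-p_l|_Y\le\epsilon$ for all $i,l$.*

*Proof.* Call an increasing finite list of indices a *chain* if $|p_i-p_l|_Y>\epsilon/2$ for any two consecutive members $i,l$. Partition $I_j$ from left to right, starting a new piece as soon as the distance from the first term of the current piece exceeds $\epsilon/2$. The left endpoints form a chain. It therefore suffices to bound the lengths of chains. Suppose instead that, along a subsequence, $I_j$ contains a chain with $N_j\to\infty$ links.

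In case (a), put $S=K_R$ and $\Delta_i'=\gamma_i+D_i$. In case (b), put $S=\Omega_R$ and $\Delta_i'=a_i+D_i+b_iE_i$. Let $H_0$ be the closed linear span of $\{p_n\}$ and one point of $S$. Choose $\{q_l\}$ dense in $S\cap H_0$, and set

$$\Delta_i=\Delta_i'+\sum_{l\ge1}2^{-l}\big|\|p_{i+1}-q_l\|^2-\|p_i-q_l\|^2\big|.$$

By (2.12) or (2.13), $\Delta(I_j)$ is bounded. Our chain contains $\lfloor\sqrt{N_j}\rfloor$ consecutive subchains with $\lfloor\sqrt{N_j}\rfloor$ links each. Keep the one spanning the smallest $\Delta$-sum, and call its interval $I_j=[n_j,m_j]$ again. Now $\Delta(I_j)\to0$, while the chain lengths still tend to infinity. By density,

$$\max_{i,l\in I_j}\big|\|p_i-q\|^2-\|p_l-q\|^2\big|\to0\qquad\text{for each }q\in S\cap H_0.\tag{2.14}$$

Let $i_j<l_j$ be the first two members of the chain. Along a subsequence, $p_{i_j}\rightharpoonup w$ and $p_{l_j}\rightharpoonup w'$, with $|w-w'|_Y\ge\epsilon/2$. Since $D_{i_j},D_{l_j}\to0$, both limits lie in $K_R\cap H_0$. Moreover,

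$$\big(\|p_{l_j}-w\|^2-\|p_{i_j}-w\|^2\big)-\big(\|p_{l_j}-w'\|^2-\|p_{i_j}-w'\|^2\big)\to2\|w-w'\|^2.\tag{2.15}$$

If $w,w'\in S$, then (2.14) forces $w=w'$, a contradiction. This settles case (a).

In case (b), it remains to prove $w,w'\in\Omega$. The intervals $[l_j,m_j]$ contain chains whose lengths tend to infinity, so case (a) gives $b[l_j,m_j]\to\infty$. Fix $h>0$. For large $j$, the indices $i\ge i_j$ with $b[i_j,i]\le h$ are smaller than $m_j$, and their weights $b_i$ add up to more than $h$. One of them, say $i_j'$, therefore satisfies $E_{i_j'}\le\Delta(I_j)/h\to0$. Also $D_{i'_j}\to0$. Along a subsequence, $p_{i_j'}\rightharpoonup w''\in\Omega_R\cap H_0$.

Since $w\in K_R$, (2.9) gives

$$\|p_{i_j'}-w\|^2-\|p_{i_j}-w\|^2\le M(h+a(I_j)).$$

Apply (2.15) with $i_j',w''$ in place of $l_j,w'$, and use (2.14) with $q=w''$. We get $2\|w-w''\|^2\le Mh$. As $h$ is arbitrary and $\Omega$ is closed, $w\in\Omega$. Starting from $l_j$ gives $w'\in\Omega$ in the same way. □

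## 3. Strong Convergence Theorems

**Theorem 3.1.** *Let the standing assumptions hold, let $\delta_n\to0$, and let $\{x_n\}$, $\{u_n\}$, and $\{v_n\}$ be given by (1.2) and (1.3).*

*(a) Under (H1), both $\{x_n\}$ and $\{v_n\}$ are relatively compact, and*

$$\|x_n-v_n\|\to0,\qquad\|u_n-v_n\|\to0.\tag{3.1}$$

*(b) Under (H2), (3.1) holds whenever one of $\{x_n\}$ and $\{v_n\}$ is relatively compact. In particular, (3.1) holds if $\dim H<\infty$. In any dimension, if one of the two sequences converges strongly, then the other converges strongly to the same point.*

*Proof.* By (2.4), $\|u_n-v_n\|\le\|x_n-v_n\|$, so only the first limit in (3.1) needs proof. In Steps 1–5 we assume (H1) or (H2), and that one of $\{x_n\}$ and $\{v_n\}$ is relatively compact. Call that sequence $\{y_n\}$ and the other $\{p_n\}$. Use the same $R$ for both, and let $D_n,E_n,\varepsilon_n$ denote the sums of the corresponding quantities for the two sequences.

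Let $Y$ be a compact set containing all the vectors $Ay_n$, $By_n$, and $y_m-y_n$. For $I=[n,m]$, put

$$V_i=\|p_i-y_i\|^2,\qquad\Phi(I)=V_m-V_n+2\mu\sum_Ia_iV_i,\qquad\operatorname{osc}(I)=\max_{i,l\in I}\big(\|y_i-y_l\|+|p_i-p_l|_Y\big).$$

The function $\Phi$ is additive over adjacent intervals. Call a window *good* if $\limsup_j\Phi(I_j)\le0$. When proving that a window is good, we first pass to a subsequence realizing this upper limit, after which we may take further subsequences freely.

*Step 1. A comparison estimate.* Let $(S,c_i,\widetilde G_i)$ be $(K_R,\gamma_i,G_i)$ or, under (H2), $(\Omega_R,a_i,a_iB)$. For $q,q'\in S$,

$$\begin{aligned}V_m-V_n={}&\big(\|p_m-q\|^2-\|p_n-q\|^2\big)+\big(\|y_m-q'\|^2-\|y_n-q'\|^2\big)\\&+2\langle p_m-p_n,q-y_n\rangle+2\langle y_m-y_n,q'-p_m\rangle.\end{aligned}$$

The second line is at most $M\|y_n-q\|+2|p_m-q'|_Y$. Estimate the first line by summing (2.9) or (2.10), and note that monotonicity gives

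$$\langle\widetilde G_ip_i,p_i-q\rangle+\langle\widetilde G_iy_i,y_i-q'\rangle\ge\mu a_iV_i-Mc_i\|y_i-q\|-c_i|p_i-q'|_Y.$$

Set

$$\rho_S(i)=\inf_{q\in S}\|y_i-q\|+\inf_{q'\in S}|p_i-q'|_Y,\qquad\varepsilon_n^*=\sup_{i\ge n}(\varepsilon_i+a_i).$$

Then $\varepsilon_n^*\to0$. Taking infima over $q$ and $q'$, we obtain for large $n$

$$\Phi(I)\le M(1+c(I))\big(\rho_S(n)+\rho_S(m)\big)+Mc(I)\big(\operatorname{osc}(I)+\varepsilon_n^*\big).\tag{3.2}$$

By Lemma 2.7 and the relative compactness of $\{y_n\}$, for $i_j\to\infty$ we have

$$D_{i_j}\to0\ \Longrightarrow\ \rho_{K_R}(i_j)\to0,\qquad D_{i_j}+E_{i_j}\to0\ \Longrightarrow\ \rho_{\Omega_R}(i_j)\to0,\tag{3.3}$$

where the second implication assumes (H2).

*Step 2. Windows with $\gamma(I_j)\to0$ are good.* Given $n_j\to\infty$, choose $\ell_j\to\infty$ so slowly that $n_j-\ell_j\to\infty$ and $\gamma[n_j-\ell_j,n_j+\ell_j]\to0$. By (2.12), each half of this interval contains an index $i$ with $D_i\le M/\ell_j$. Thus:

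$(*)$ On either side of $n_j$ there are indices $i_j\to\infty$ with $D_{i_j}\to0$ such that the $\gamma$-sum between $i_j$ and $n_j$ tends to $0$.

Now let $I_j=[n_j,m_j]$ satisfy $\gamma(I_j)\to0$, and take $i_j\le n_j$ as in $(*)$. Along a subsequence, $y_{i_j}\to q\in K_R$. By (2.9), $y_{n_j}\to q$, $y_{m_j}\to q$, and $\|p_{m_j}-q\|^2\le\|p_{n_j}-q\|^2+o(1)$. Hence the window is good.

*Step 3. Windows with $\gamma(I_j)$ bounded are good.* Fix $\epsilon>0$. Apply Lemma 2.8 to both sequences, noting that $\|y_i-y_l\|^2\le|y_i-y_l|_Y$. A common refinement divides $I_j$ into a bounded number of pieces with $\operatorname{osc}\le\epsilon$. We may assume that this number is constant. The single steps joining consecutive pieces form good windows by Step 2.

Let $J_j$ be the piece in a fixed position. We may assume $\gamma(J_j)\to L$. If $L=0$, Step 2 applies. If $L>0$, move both endpoints inwards as in $(*)$. The two discarded ends are good by Step 2, and (3.2) and (3.3) apply to the rest with $S=K_R$. In both cases, $\limsup\Phi(J_j)\le M\epsilon L$.

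Summing over the pieces gives $\limsup\Phi(I_j)\le M\epsilon\sup_j\gamma(I_j)$. Since $M$ does not depend on $\epsilon$, the window is good.

*Step 4. Windows with $a(I_j)$ bounded are good.* Under (H1), this is Step 3. Under (H2), use Lemma 2.8(b) to divide $I_j$ into a fixed number of pieces with $\operatorname{osc}\le\epsilon$. For a piece $J_j$, we may assume that $a(J_j)\to L$ and that $b(J_j)$ is either bounded or tends to infinity. Step 3 covers the first alternative and the joining steps.

Suppose $b(J_j)\to\infty$, and let $\eta>0$. By (3.3), there is $\kappa>0$ such that $\rho_{\Omega_R}(i)\le\eta$ for all large $i$ with $D_i+E_i\le\kappa$. By (2.13), the sums $\sum_{J_j}b_i(D_i+E_i)$ are bounded. So the indices with $D_i+E_i>\kappa$ have bounded total $b$-weight in $J_j$.

Consequently, for large $j$, the interval $J_j$ contains indices with $D_i+E_i\le\kappa$. The first and the last of them cut off two ends with bounded $\gamma$-sums, which are good by Step 3. Between these two indices, apply (3.2) with $S=\Omega_R$. This gives

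$$\limsup_j\Phi(J_j)\le M(1+L)\eta+M\epsilon L.$$

Let $\eta\to0$, sum over the pieces, and then let $\epsilon\to0$.

*Step 5. $V_n\to0$.* Put $\sigma=\limsup V_n$. By (2.1), there is a window $I_j=[n_j,m_j]$ with $V_{m_j}\to\sigma$ and $a(I_j)\to1$. Let $i_j$ minimize $V_i$ on $I_j$. The window $[i_j,m_j]$ is good, so $\liminf V_{i_j}\ge\sigma$. Therefore

$$0\ge\limsup_j\Phi(I_j)\ge\sigma-\sigma+2\mu\sigma,$$

and $\sigma=0$. Together with Lemma 2.6, this proves (b).

*Step 6. Under (H1), $\{v_n\}$ is relatively compact.* Let $J=[n,m]$ satisfy $\gamma(J)\le h$. Then $\|v_i-v_n\|\le Mh$ on $J$. Summing (2.5) and using uniform continuity, we get for $q\in K_R$

$$\|v_m-q\|^2\le\|v_n-q\|^2-2\langle a(J)Bv_n+b(J)Av_n,v_n-q\rangle+h\omega(h),$$

where $\omega$ is independent of $J$ and $q$, and $\omega(h)\to0$ as $h\to0$. Let $J'=[n',m']$ be another such interval. Apply this estimate to $J$ with $q=v_{n'}$ and to $J'$ with $q=v_n$, and use the identity

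$$\|x'-y'\|^2=\|x'-y\|^2+\|y'-x\|^2-\|x-y\|^2-2\langle x'-x,y'-y\rangle.\tag{3.4}$$

After enlarging $\omega$, monotonicity gives

$$\|v_m-v_{m'}\|^2\le\exp(-2\mu a(J))\|v_n-v_{n'}\|^2+M\big(|a(J)-a(J')|+|b(J)-b(J')|\big)+h\omega(h).\tag{3.5}$$

If $\{v_n\}$ is not relatively compact, there are $\epsilon>0$ and $m_j\to\infty$ with $\|v_{m_j}-v_{m_l}\|\ge\epsilon$ for $j\ne l$. Fix $L>0$ and an integer $N\ge1$. For large $j$, choose $N$ adjacent intervals, the last ending at $m_j$, whose $\gamma$-sums each tend to $L/N$. Along a subsequence, their $a$-sums converge as well. By (2.2), these limits add up to at least $L/\Lambda-1$.

Apply (3.5) $N$ times with $h=2L/N$, and let $j,l\to\infty$. We obtain

$$\epsilon^2\le4R^2\exp\big(-2\mu(L/\Lambda-1)\big)+2L\,\omega(2L/N).$$

Letting $N\to\infty$ and then $L\to\infty$ gives a contradiction. Now Steps 1–5 give (3.1), so $\{x_n\}$ is relatively compact too. This proves (a). □

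For $0\le\tau<\infty$, the mapping $B+\tau A$ is continuous and strongly monotone. Such a mapping has a uniquely solvable variational inequality on every nonempty closed convex set [22, Chapter III]. Let $x_\tau^*\in K$ be the solution of

$$\langle x_\tau^*-f(x_\tau^*)+\tau Ax_\tau^*,\,q-x_\tau^*\rangle\ge0\qquad\forall q\in K.\tag{3.6}$$

If $\Omega\ne\emptyset$, let $x_\infty^*$ be the fixed point of the contraction $P_\Omega f$. The next theorem does not assume $\delta_n\to0$.

**Theorem 3.2.** *Let the standing assumptions hold, and suppose that the parameters have mean ratio $\tau\in[0,\infty]$. If $\tau=\infty$, assume also (H2). Then $\{x_n\}$ and $\{u_n\}$ converge strongly to $x_\tau^*$.*

*Proof.* Recall that (H1) holds if $\tau<\infty$. Write $z=x_\tau^*$, take $R\ge\|z\|$, and define $\Phi$ as before with $V_n=\|x_n-z\|^2$. Put $g_i=a_iBz+b_iAz$ if $\tau<\infty$, and $g_i=a_iBz$ if $\tau=\infty$. In both cases $g_i\to0$. For a window with $a(I_j)$ bounded, (2.9) or (2.10) and monotonicity give

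$$\Phi(I_j)\le-2\sum_{I_j}\langle g_i,x_i-z\rangle+o(1).\tag{3.7}$$

Fix $\epsilon>0$, and divide $I_j$ by Lemma 2.8 with $Y=\{Az,Bz\}$. We may assume that the number of pieces is constant and that each piece $J_j$ satisfies $a(J_j)\to L$ for some $L$. The joining steps and the pieces with $L=0$ contribute $o(1)$ to (3.7); for finite $\tau$ this uses (2.3). Let $L>0$.

If $\tau<\infty$, the number of indices in $J_j$ tends to infinity. By (2.12), there are $i_j\in J_j$ with $D_{i_j}\to0$. Along a subsequence, $x_{i_j}\rightharpoonup w\in K$. By (2.3) and (3.6),

$$\liminf_j\sum_{J_j}\langle g_i,x_i-z\rangle\ge L\langle Bz+\tau Az,w-z\rangle-\epsilon(1+\tau)L\ge-\epsilon(1+\tau)L.$$

If $\tau=\infty$, then $b(J_j)\to\infty$. By (2.13), there are $i_j\in J_j$ with $D_{i_j}+E_{i_j}\to0$. Along a subsequence, $x_{i_j}\rightharpoonup w\in\Omega$, and

$$\liminf_j\sum_{J_j}\langle g_i,x_i-z\rangle\ge L\langle Bz,w-z\rangle-\epsilon L\ge-\epsilon L.$$

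Summing over the pieces and letting $\epsilon\to0$ shows that the window is good. The argument of Step 5 gives $x_n\to z$, and (2.4) gives $u_n\to z$. □

We next show that these conditions on the parameters are necessary. By *data* we mean $H,C,F,\{T_n\},A,f$, and starting points, subject to the standing assumptions.

**Theorem 3.3.** *Fix parameters that satisfy the standing assumptions.*

*(a) The sequence $\{x_n\}$ converges strongly for all data satisfying (H2) if and only if the mean ratio exists in $[0,\infty]$.*

*(b) It converges strongly to $x_\infty^*$ for all data satisfying (H2) if and only if the mean ratio is $\infty$.*

*(c) It converges strongly for all data if and only if the mean ratio exists and is finite.*

*(d) If $\delta_n\to0$, then $\|x_n-v_n\|\to0$ for all data if and only if the parameters have bounded ratio.*

*These equivalences remain true if only nonexpansive $T_n$ and inverse-strongly monotone $A$ are admitted.*

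*Proof.* Sufficiency follows from Theorems 3.1 and 3.2.

For necessity, choose $c>0$ with $c\sup\delta_n\le1$. Take $H=C=\mathbb R$, $F=0$, $T_n=\mathrm{Id}$, $Ax=cx$, $f\equiv1$, and $x_1=1$. Then (H2) holds with $\alpha=1/c$ and $\Omega=\{0\}$, and

$$x_{n+1}=x_n+a_n(1-x_n)-cb_nx_n\in[0,1].$$

Suppose $x_n\to s$. Summation over a window with $a(I_j)\to L\in(0,\infty)$ gives $c\sum_{I_j}b_ix_i\to(1-s)L$. Hence the mean ratio is $(1-s)/(cs)$ if $s>0$, and $\infty$ if $s=0$. This proves (a) and (b).

Next take $H=C=\ell^2$ with its usual basis $\{e_l\}$. Let $F=0$, $f=0$, $x_1=0$, and $A\equiv-g$, where $g\in\ell^2$. Let $T_1$ be the linear mapping with $T_1e_l=(1-1/l)e_l$, and let $T_n=\mathrm{Id}$ for $n\ge2$. Then $K=\{0\}$ and $v_n=0$.

We have $x_n=\Gamma_ng$, where $\Gamma_n$ is a bounded diagonal operator independent of $g$. As $l\to\infty$, its $l$th entry tends to the number $t_n$ defined by

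$$t_1=0,\qquad t_{n+1}=(1-a_n)t_n+b_n.$$

If $\{x_n\}$ is bounded for every $g$, the uniform boundedness principle gives $t:=\sup t_n<\infty$. For $I=[n,m]$, it follows that

$$b(I)=t_m-t_n+\sum_Ia_it_i\le t(1+a(I)).$$

So the ratio is bounded. This proves (d) and, together with (a), also (c). □

In particular, Theorem A becomes true precisely when an infinite mean ratio is added to its hypotheses. Under (i), it suffices that $\beta_n/\delta_n\to0$. The summability in (iii), the requirement $\delta_n\to0$, and condition (v) can then all be deleted.

**Example 3.4.** *The compactness assumption in Theorem 3.1(b) cannot be omitted.*

Take $e$, $K_0$, and $\{w_l\}$ from Lemma 2.3, and put $h_l=\langle e,w_l\rangle\ge0$. Then $w_{l+1}=P_{K_0}(w_l-h_le)$ and $\|w_{l+1}\|^2\le\|w_l\|^2-h_l^2$. After rescaling and discarding finitely many terms, we may assume $\|w_l\|\ge3$ and $\sum h_l^2\le1/8$.

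Let $C=\{x:\langle e,x\rangle\ge0\}$, $F=0$, $A\equiv e$, $f\equiv w_0$, $\alpha_n=\lambda_n=1/2$, $r_n=1$, and $x_1=v_1=w_0$. Let $\{g_s\}$ be dense in the polar cone of $K_0$. We divide the indices into finite stages $s=1,2,\dots$. At the first index of stage $s$, let $T_n$ be the projection onto $\{x\in C:\langle g_s,x\rangle\le0\}$. At all other indices, let $T_n=\mathrm{Id}$.

Whatever the lengths of the stages, $K=K_0$ and $\Omega=\{0\}$. All iterates $x_n$ produced up to the end of stage $s$ lie in

$$X_s=\operatorname{span}\{w_0,e,g_1,\dots,g_s\},$$

because the projections used so far map $X_s$ into itself.

Stage $s$ has two parts. First take $\delta_n=0$ and $\beta_n=1/s$, so that $v_{n+1}=(1-a_n)v_n+a_nw_0$. Continue for at least $s$ steps, until $\|v_n-w_0\|^2\le1/2$. Next choose $N$ with $\operatorname{dist}(w_N,X_s)\ge2$, which is possible since $w_l\rightharpoonup0$. For $l=0,\dots,N-1$, perform a finite block of steps with $\beta_n=0$, $b_n\le1/s$, and $\sum b_n=h_l$.

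If block $l$ carries the reduced iterate from $v$ to $v'$, then $\|v'-v\|\le h_l$, and summing (2.5) gives

$$\|v'-q\|^2\le\|v-q\|^2-2h_l\langle e,v-q\rangle+h_l^2,\qquad q\in K.$$

The pair $(w_l,w_{l+1})$ satisfies the same two inequalities. By (3.4),

$$\|v'-w_{l+1}\|^2\le\|v-w_l\|^2+4h_l^2.$$

At the end of every stage we thus have $\|v_n-w_N\|\le1$, and hence $\|x_n-v_n\|\ge1$. Yet the standing assumptions, (H2), and $\delta_n\to0$ all hold.

Finally, Theorem 3.2 yields a corrected and extended form of [4, Theorem 3.2]. Recall that $T:C\to C$ is $\kappa$-strictly pseudocontractive, with $0\le\kappa<1$, if $\|Tx-Ty\|^2\le\|x-y\|^2+\kappa\|(x-Tx)-(y-Ty)\|^2$ on $C$.

**Theorem 3.5.** *Let $F$, $\{T_n\}$, $f$, and the parameters satisfy the standing assumptions, with mean ratio $\tau$. Let $T$ be $\kappa$-strictly pseudocontractive, let $\sup\delta_n<1-\kappa$, and use $z_n=(1-\delta_n)u_n+\delta_nTu_n$ in (1.2).*

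*(a) If $\tau=\infty$ and $K\cap\mathrm{Fix}(T)\ne\emptyset$, then $x_n,u_n\to x^*$, where $x^*=P_{K\cap\mathrm{Fix}(T)}f(x^*)$.*

*(b) If $\tau<\infty$, then $x_n,u_n\to x^*$, where $x^*$ is the unique solution of $x^*=P_K\big((f(x^*)+\tau Tx^*)/(1+\tau)\big)$.*

*Proof.* The mapping $A=\mathrm{Id}-T$ is $\frac{1-\kappa}2$-inverse-strongly monotone. Testing its variational inequality at $x$ with $y=Tx$ shows that $\mathrm{VI}(A,C)=\mathrm{Fix}(T)$. Since $\delta_n\le1$, we have $z_n=P_C(u_n-\delta_nAu_n)$. The equation in (b) is equivalent to (3.6), so both claims follow from Theorem 3.2. □
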